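\documentclass[twocolumn,amsmath,amssymb,aps,secnumarabic,nofootinbib]{revtex4}
\usepackage{times,mathptmx,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\eps}{\epsilon}
\newcommand{\hB}{\hat{B}}
\newcommand{\vB}{\check{B}}
\newcommand{\hE}{\hat{E}}
\newcommand{\vE}{\check{E}}
\newcommand{\thm}[1]{Theorem~\ref{#1}}
\newcommand{\lem}[1]{Lemma~\ref{#1}}
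\newcommand{\sect}[1]{Section~\ref{#1}}

\begin{document}
\title{The rigidity of hybrid quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite-dimensional quantum channels can be traded in bulk
for noiseless memory, and back again, with no loss of rate, when the sender and
receiver share neither entanglement nor randomness. The memory may be any
hybrid of classical and quantum memory in the sense of Kuperberg. Price a qubit
at $p$ bits, where $1<p<\infty$. We show that the capacity of a channel $\cE$
equals its simulation cost if and only if one use of $\cE$ is exactly
equivalent to a hybrid memory, that is, if and only if $\cE\cR\cE=\cE$ for some
channel $\cR$. These are also the only channels that can be simulated without
assistance at the rate of the quantum reverse Shannon theorem, if a qubit
counts as two bits. The criterion fails for $p=1$ and $p=\infty$.

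For two arbitrary channels of positive capacity we obtain a necessary condition
for reversible conversion: a classical and a quantum entropy of the output must
both be conserved. We also give a single-letter criterion for a channel to
reach its entanglement-assisted capacity without entanglement.
\end{abstract}
\maketitle

\section{Introduction}
\label{s:intro}

A noisy quantum channel can be compared with noiseless memory in two
directions. Error correction turns many uses of the channel into memory, and
simulation turns memory into many uses of the channel. If the sender and
receiver have suitable entanglement for free, then the round trip loses
nothing, because both rates equal the entanglement-assisted capacity $\Cea$
\cite{BSST,BDHSW,BCR}. In this article we find all channels for which the round
trip loses nothing without any assistance.

The question calls for a general notion of noiseless memory, which was provided
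by Kuperberg \cite{Kuperberg}. A \emph{hybrid memory} is an algebra
$$\cA=\bigoplus_k \cM_{\lambda_k},$$
where $\cM_d$ denotes the $d\times d$ matrices. It holds a classical label $k$
and a quantum system whose dimension $\lambda_k$ depends on the label.
Kuperberg proved that memories are ordered in the bulk limit by the $p$-norms
of their shapes $\lambda(\cA)=(\lambda_k)$, for $1\le p\le\infty$. The number
$\log\|\lambda(\cA)\|_p$ is the worth of $\cA$ in qubits when a qubit is priced
at $p$ bits. He then asked when one general channel can be encoded in another
in bulk.

We say that a channel $\cE$ \emph{encodes} in a channel $\cF$ with error
$\delta$ if
$$\|\cE-\cY\cF\cX\|_\diamond\le\delta$$
for some channels $\cX$ and $\cY$. Two channels are \emph{equivalent} if each
encodes in the other with error $0$. The channel $\cE$ \emph{bulk-encodes} in
$\cF$ at rate $r$ if $\cE^{\otimes n}$ encodes in $rn+o(n)$ copies of $\cF$
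with error $o(1)$. If $r>0$ and $\cF$ also bulk-encodes in $\cE$ at rate $1/r$,
then the two channels are \emph{bulk-equivalent}. A memory is identified with
its identity channel. All systems are finite-dimensional.

Each price $p$ gives a channel a capacity and a cost:
\begin{align*}
\capa_p(\cE)&=\sup\,\liminf_{n\to\infty}\tfrac1n\log\|\lambda(\cA_n)\|_p,\\
\cost_p(\cE)&=\inf\,\limsup_{n\to\infty}\tfrac1n\log\|\lambda(\cB_n)\|_p.
\end{align*}
The supremum is over sequences of memories $\cA_n$ that encode in
$\cE^{\otimes n}$ with error $o(1)$. The infimum is over sequences of memories
$\cB_n$ in which $\cE^{\otimes n}$ encodes with error $o(1)$. Thus $\capa_1$ is
the classical capacity, $\capa_\infty$ is the quantum capacity, and $\cost_1$
is the number of qubits per use needed to simulate $\cE$. We always have
\begin{equation}\label{e:basic}
\capa_p\le\cost_p,\qquad 2\,\capa_2\le\Cea\le 2\,\cost_2.
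\end{equation}
Our main result says that a lossless round trip has only one cause.

\begin{theorem}\label{th:main}
For a finite-dimensional quantum channel $\cE$, the following are equivalent.
\begin{enumerate}
\item $\cE$ is bulk-equivalent to a hybrid memory.
\item $\capa_p(\cE)=\cost_p(\cE)$ for some $p$ with $1<p<\infty$.
\item $2\,\cost_2(\cE)=\Cea(\cE)$.
\item There is a channel $\cR$ with $\cE\cR\cE=\cE$.
\item $\cE$ is equivalent to a hybrid memory.
\end{enumerate}
In particular, the quantum capacity of $\cE$ equals its cost in qubits if and
only if $\cE$ is equivalent to a noiseless qudit.
\end{theorem}

The first three conditions allow arbitrarily long codes and small errors. The
last two are exact statements about one use of the channel. Condition 4 is a
semidefinite feasibility problem, so it is decidable when the Choi matrix has
algebraic entries. By contrast, the quantum capacity of such channels has
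recently been shown to be uncomputable \cite{Uncomputable}.

The range of $p$ cannot be enlarged. A qubit channel that multiplies the
off-diagonal entries by $\frac12$ has $\capa_1=\cost_1=1$. A binary symmetric
channel with error rate $\frac14$ has $\capa_\infty=\cost_\infty=0$. Each is
invertible as a linear map and its inverse is not positive, so neither
satisfies condition 4.

The theorem constrains every input of the channel, including those that a good
code avoids. For example, consider the classical channel with three inputs
whose output distributions are the rows of
$$\frac1{20}\begin{pmatrix}10&10&0&0\\0&0&10&10\\6&4&5&5\end{pmatrix}.$$
Its capacity is one bit, and the first two inputs form a channel equivalent to
a perfect bit. The third input is useless for communication, but it makes the
simulation cost strictly more than one bit.

Capacities and costs have been studied separately for a long time. Devetak and
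Shor \cite{DS} gave a regularized formula for the simultaneous classical and
quantum capacity. Simulation without entanglement is governed by the
regularized entanglement of purification \cite{THLD,BDHSW}, and classical
simulation without shared randomness by Wyner's common information
\cite{Wyner,Cuff}. The closest earlier results on equality concern fixed states
and single-letter quantities. Ahlswede and K\"orner \cite{AK} determined when
common information equals mutual information. Zou, Siva, Soejima, Mong, and
Zaletel \cite{Zou} determined when the one-copy entanglement of purification is
half of the mutual information. Channels that are idempotent to begin with are
compared by Delsol, Fawzi, Gao, and Rahaman \cite{DFGR}, and the exact
transmission of memories is studied by Salzmann and Singh \cite{SS}.

Our second result applies to Kuperberg's question for two arbitrary channels.
The theorem of Koashi and Imoto \cite{KI2} splits the output of a channel into
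a classical part, a quantum part, and local noise. Let $H_\cE$ and $S_\cE$ be
the entropies of the first two parts, for an input of maximal support among
those that attain $\Cea(\cE)$. Precise definitions are in \sect{s:entropy}.

\begin{theorem}\label{th:pair}
Let $\cE$ and $\cF$ have positive entanglement-assisted capacity. If $\cE$
bulk-encodes in $\cF$ at the lossless rate $r=\Cea(\cE)/\Cea(\cF)$, then
$$S_\cE\le rS_\cF,\qquad H_\cE+S_\cE\le r(H_\cF+S_\cF).$$
If $\cE$ and $\cF$ are bulk-equivalent, then their triples $(\Cea,H,S)$ are
proportional.
\end{theorem}

For example, a qubit depolarizing channel of positive capacity has $H=0$ and
$S=1$. So it cannot be losslessly encoded in a less noisy one, because $r$
would be less than $1$. Bounds for pairs of classical channels were given by
Haddadpour, Yassaee, Beigi, Gohari, and Aref \cite{HYBGA}. \thm{th:pair} is
only a necessary condition; we do not classify all bulk-equivalent pairs.

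Our third result treats the remaining inequality in \eqref{e:basic}. A pair
$(H,S)$ is \emph{achievable} if a memory of $nH-o(n)$ bits and $nS-o(n)$ qubits
encodes in $\cE^{\otimes n}$ with error $o(1)$. An \emph{error-free code} is a
subspace of the input on which one use of $\cE$ can be exactly reversed. Every
one-dimensional subspace qualifies.

\begin{theorem}\label{th:useless}
Let $H,S\ge0$ satisfy $H+2S=\Cea(\cE)$. Then $(H,S)$ is achievable if and only
if there is a finite ensemble $\{q_d,\sigma_d\}$ of inputs, each supported on
an error-free code, such that the ensemble $\{q_d,\cE(\sigma_d)\}$ has Holevo
information $H$ and $\sum_d q_dS(\sigma_d)=S$.

In particular, the classical capacity equals $\Cea$ if and only if the one-use
Holevo capacity does. The quantum capacity equals $\frac12\Cea$ if and only if
there is an error-free code of dimension $2^{\Cea/2}$.
\end{theorem}

Shirokov \cite{Shirokov} analyzed equality between $\Cea$ and the one-use
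Holevo capacity. \thm{th:useless} shows that entangled codewords produce no
further cases. We also show in \thm{th:random} that free shared randomness
leaves a large part of the obstruction in \thm{th:main} intact.

The proof of \thm{th:main} has two halves. We first show that $\cE$ behaves as
a memory on one input state. We then insert an arbitrary input at a sparse
random set of positions. An efficient simulation has too little room to tell
the receiver where these positions are. The output at such a position can
therefore be obtained by steering an ordinary output, and this confines it to
the same memory.

\section{Channels}
\label{s:channels}

Channels act on states, and logarithms are base $2$. The channel $\cE$ has
input $A$, output $B$, and Stinespring isometry $V:A\to B\otimes E$. We write
$B^n$ for $B_1\cdots B_n$, and $B^{\ne i}$ for the same list without $B_i$.
For an input $\sigma$ purified by $R$, let
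$$I(\sigma,\cE)=I(R;B)=S(B)+S(B|E).$$
Its maximum is $\Cea(\cE)$, and we call a maximizer \emph{optimal}. Both terms
on the right are concave and subadditive. So if a state on $WA^n$ has average
one-letter marginal $\bar\sigma$ on $A$, its output satisfies
\begin{equation}\label{e:subadd}
I(W;B^n)\le n\,I(\bar\sigma,\cE).
\end{equation}

We use three standard results, each valid uniformly in the dimensions that it
does not mention.

\emph{Continuity} \cite{AF,Winter}. If $\|\omega-\omega'\|_1\le\delta$, then
$S(X|Y)$ differs on the two states by at most $\delta\log\dim X+g(\delta)$,
where $g\le2$ and $g(\delta)\to0$ as $\delta\to0$. Thus an error $o(1)$ changes
the conditional entropy of $O(n)$ qubits by $o(n)$.

\emph{Recovery} (Fawzi and Renner \cite{FR}). For every state $\omega$ on
$XYZ$, there is a channel $\cT:Y\to YZ$ with
$$\|\omega-(\id\otimes\cT)(\omega_{XY})\|_1\le2\sqrt{I(X;Z|Y)}.$$

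\emph{Substates} (Jain, Radhakrishnan, and Sen \cite{JRS,JN}). For all
$c,\eta>0$ there is a number $\Lambda(c,\eta)$ with the following property. If
the relative entropy of a state $\alpha$ with respect to a state $\omega$ is at
most $c$, then some state $\tilde\alpha$ satisfies
$\|\tilde\alpha-\alpha\|_1\le\eta$ and $\tilde\alpha\le\Lambda\omega$.

We realize a memory $\cA$ on the Hilbert space $M=\bigoplus_kQ_k$, where
$\dim Q_k=\lambda_k$. Its identity channel erases the off-diagonal blocks, so
that the label $K$ is classical. A state of the memory has a classical and a
quantum entropy,
$$h=S(K),\qquad s=S(Q|K),\qquad h+s=S(M).$$

\begin{lemma}\label{l:memory}
Let $M$ hold the memory $\cA$, jointly with arbitrary systems $W$ and $T$ and a
classical system $X$. Let $Y$ be the output of a channel applied to $M$. Then
\begin{gather}
s+h/p\le\log\|\lambda(\cA)\|_p,\label{e:norm}\\
I(W;M)\le I(W;K)+2s\le h+2s,\label{e:dense}\\
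-S(T|YX)\le s,\label{e:quantum}\\
I(X;Y)-S(T|YX)\le h+s.\label{e:total}
\end{gather}
For each $p$, some state of $\cA$ attains equality in \eqref{e:norm}.
\end{lemma}

\begin{proof}
The statements about \eqref{e:norm} are Theorem 1.2 of \cite{Kuperberg}.
Inequality \eqref{e:dense} follows from $I(W;Q|K)\le2S(Q|K)$. In the other two
we may take $Y=M$, by data processing. Their left sides are then
$S(Q|KX)-S(TQ|KX)$ and $S(M)-S(TM|X)$. In both, the subtracted term is
non-negative because it is conditioned on classical variables.
\end{proof}

The next lemma records all that we need to know about a code.

\begin{lemma}\label{l:code}
Suppose that $\cA_n$ encodes in $\cE^{\otimes n}$ with error $o(1)$, and that
$\cA_n$ has a state with classical entropy $H_n$ and quantum entropy $S_n$.
Then there is a state on $XTA^n$ in which $X$ is classical, $TA^n$ is pure
given $X$, the marginal on $A^n$ is permutation-invariant, and $S(T|X)\le S_n$.
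Its output under $\cE^{\otimes n}$ satisfies
\begin{align*}
I(X;B^n)&\ge H_n-o(n),\\
-S(T|B^nX)&\ge S_n-o(n),\\
I(XT;B^n)&\ge H_n+2S_n-o(n).
\end{align*}
\end{lemma}

\begin{proof}
The memory holds $\|\lambda(\cA_n)\|_1$ classical messages, so
$\log\|\lambda(\cA_n)\|_1=O(n)$ by the Holevo and Fano bounds. Let $X$ copy the
label of the given state, and let $T$ purify it within each block. Apply the
encoder. The first two inequalities follow from continuity at the output of the
decoder, and data processing.

Now add the Kraus index of the encoder to $X$, which makes $TA^n$ conditionally
pure. Then apply a uniformly random permutation to $A^n$, and add it to $X$ as
well. Neither step decreases the first two left sides or increases $S(T|X)$.
The third inequality follows from the first two, because
$$I(XT;B^n)=I(X;B^n)+S(T|X)-S(T|B^nX)$$
and $S(T|X)\ge-S(T|B^nX)$.
\end{proof}

The identity
\begin{equation}\label{e:convex}
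s+h/p=(1-1/p)\,s+(h+s)/p
\end{equation}
will be used several times. If we feed the state of \lem{l:code} to a
simulation, then \eqref{e:convex} and \lem{l:memory} give $\capa_p\le\cost_p$.
\lem{l:code} and \eqref{e:subadd} give $2\,\capa_2\le\Cea$. If we feed copies of
an optimal input to a simulation, then \eqref{e:norm} and \eqref{e:dense} give
$\Cea\le2\,\cost_2$. This proves \eqref{e:basic}. By a diagonal argument, the
supremum and infimum that define $\capa_p$ and $\cost_p$ are attained.

\section{Entropy}
\label{s:entropy}

\subsection{The output memory}

We use the Koashi--Imoto theorem in its bipartite form \cite{KI2,HJPW}.

\begin{theorem}[Koashi, Imoto]\label{th:ki}
Let $\rho$ be a state on $RB$. The support of $\rho_B$ has a decomposition
$\bigoplus_dB_d\otimes J_d$ in which
$$\rho=\bigoplus_dq_d\,\rho_d\otimes\tau_d,$$
where $q_d>0$, $\rho_d$ is a state on $RB_d$, and $\tau_d$ is a state on $J_d$.
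Moreover, if a channel on $B$ fixes $\rho$, then on this support each of its
Stinespring isometries $B\to B\otimes L$ has the form
$\bigoplus_dI_{B_d}\otimes U_d$, with $U_d:J_d\to J_d\otimes L$.
\end{theorem}

The kernel of $\rho_B$ is treated as one more block, with $q_d=0$ and
$\dim B_d=1$. We embed $B$ in $\hB\otimes\vB$, where
$$\hB=\bigoplus_dB_d,\qquad\vB=\bigoplus_dJ_d.$$
Both factors carry the label $d$, whose measured value we call $D$. Define
$$H_\rho=S(D),\qquad S_\rho=\sum_dq_dS(B_d)_{\rho_d}=S(\hB|\vB)_\rho.$$
Then
\begin{equation}\label{e:clean}
I(R;B)=I(R;D)+\sum_dq_dI(R;B_d)_{\rho_d}\le H_\rho+2S_\rho.
\end{equation}
The entropies $H_\cE$ and $S_\cE$ in \thm{th:pair} are $H_\rho$ and $S_\rho$,
where $\rho$ is the output of a purified optimal input of maximal support. The
proof of that theorem works for any such choices, so the case $\cE=\cF$ shows
that they do not matter.

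The next lemma says that a system which adds little information about $R$ knows
little about the quantum part of $B$. Related robust forms of \thm{th:ki}
underlie the converse theorems for blind compression \cite{KI1,KW} and for the
Markovianizing cost \cite{WSM}.

\begin{lemma}\label{l:robust}
Let $\omega$ be a sequence of states on $R^nB^nG$, where $G$ may depend on $n$
arbitrarily. If
$$\sum_{i=1}^n\Bigl(\|\omega_{R_iB_i}-\rho\|_1+I(R_i;GB^{\ne i}|B_i)\Bigr)=o(n),$$
then $S(\hB^n|\vB^nG)\ge nS_\rho-o(n)$.
\end{lemma}

\begin{proof}
We first prove a one-letter statement. If $\omega_j$ are states on $RBG_j$
whose marginals on $RB$ tend to $\rho$, and if $I(R;G_j|B)\to0$, then
\begin{equation}\label{e:one}
\liminf_j S(\hB|\vB G_j)\ge S_\rho.
\end{equation}
Pass to a subsequence that realizes the lower limit. By recovery, there are
channels $\cT_j:B\to BG_j$ with $\|\cT_j(\rho)-\omega_j\|_1\to0$. The channel
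$\Tr_{G_j}\cT_j$ has a Stinespring isometry $U_j:B\to B\otimes L$ with
$\dim L=(\dim B)^2$, and $\cT_j$ is $U_j$ followed by a channel from $L$ to
$G_j$. Along a further subsequence, $U_j$ converges to an isometry $U$, whose
channel fixes $\rho$. By \thm{th:ki},
$$U\rho U^*=\bigoplus_dq_d\,\rho_d\otimes U_d\tau_dU_d^*,$$
and in this state $S(\hB|\vB L)=S_\rho$. Data processing and continuity give
\eqref{e:one}.

Hence for each $\eta>0$ there is a $\delta>0$ such that
$$S(\hB_i|\vB_iB^{\ne i}G)\ge S_\rho-\eta$$
whenever the $i$th summand in the hypothesis is at most $\delta$. This covers
all but $o(n)$ values of $i$. For the others, the left side is at least
$-\log\dim B$. The chain rule and strong subadditivity give
$$S(\hB^n|\vB^nG)\ge\sum_iS(\hB_i|\vB_iB^{\ne i}G),$$
which completes the proof.
\end{proof}

\subsection{Lossless encoding}

We will need states that are only locally close to a tensor power. Let $\phi$
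be a purification of $\rho$ on $RBE$. A sequence of states on $R^nB^n$
\emph{imitates} $\rho$ if it is within $o(1)$, in trace norm, of the marginals
of pure states $\Phi$ on $(RBE)^n$ that satisfy
$$\max_i\|\Phi_{R_iB_iE_i}-\phi\|_1\to0.$$
In this case
\begin{equation}\label{e:extensive}
S(Y^n)=nS(Y)_\rho+o(n)\quad\text{for }Y=R,\ B,\ RB,\ D.
\end{equation}
By continuity it suffices to check this for $\Phi$. The upper bound is
subadditivity. For the lower bound, let $Y'$ be the rest of one letter. (When
$Y=D$, first copy the label isometrically to a new register.) Purity gives
$$S(Y^n)=-S(Y^n|Y'^n)\ge-\sum_iS(Y_i|Y'_i),$$
and the terms $-S(Y_i|Y_i')$ tend uniformly to $S(Y)_\rho$.

\begin{theorem}\label{th:core}
Consider a sequence of states on $R^nM$, where $M$ holds a memory with
entropies $h$ and $s$. Suppose that channels $M\to B^n$ take these states to a
sequence that imitates $\rho$, and that
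$$I(R^n;M)\le nI(R;B)_\rho+o(n).$$
Then
$$s\ge nS_\rho-o(n),\qquad h+s\ge n(H_\rho+S_\rho)-o(n).$$
\end{theorem}

\begin{proof}
Dilate the channel to an isometry $M\to B^nG$ that begins by copying the
classical label $K$ into $G$. By subadditivity and \eqref{e:extensive},
\begin{align*}
\sum_iI(R_i;&GB^{\ne i}|B_i)\le\sum_iS(R_i|B_i)-S(R^n|B^nG)\\
&=nS(R|B)_\rho-nS(R)_\rho+I(R^n;M)+o(n),
\end{align*}
which is $o(n)$ by hypothesis. \lem{l:robust} now gives
\begin{equation}\label{e:split}
h+s=S(B^nG)\ge S(\vB^nG)+nS_\rho-o(n).
\end{equation}
The state on $\vB^nG$ is block diagonal in $K$, so its entropy is at least $h$.
It is also block diagonal in $D^n$, since the discarded system $\hB^n$ holds a
copy of those labels. So its entropy is at least $S(D^n)=nH_\rho+o(n)$.
\end{proof}

\begin{proof}[Proof of \thm{th:pair}]
We first factor $\cF:A'\to B'$ through a memory. The optimal inputs of $\cF$
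form a convex set. They all have the same output, since $S(B')$ is strictly
concave in the output. Let $\sigma'$ be the chosen one. Its support $A_0$
contains the supports of all the others. Let $A_1=A_0^\perp$, and let $P_0$ and
$P_1$ be the corresponding projections.

Let $\cF^c$ be the complementary channel and let $a$ be a pure state in $A_1$.
Suppose that $\cF^c(a)$ has weight $\gamma$ outside of the support of
$\cF^c(\sigma')$. Replace $\sigma'$ by $(1-\eps)\sigma'+\eps a$. Up to
$O(\eps)$, the input entropy grows by $\eps\log(1/\eps)$ and the output entropy
does not decrease. The entropy of the environment grows by at most
$\gamma\eps\log(1/\eps)+O(\eps)$, as one sees by pinching with respect to that
support. Optimality forces $\gamma=1$. The environment therefore distinguishes
$A_0$ from $A_1$ perfectly, so
$$\cF(\xi)=\cF(P_0\xi P_0)+\cF(P_1\xi P_1).$$
By \thm{th:ki}, the first term has the form
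$\bigoplus_d\cF_d(\xi)\otimes\tau_d$ with each $\cF_d$ completely positive.
Hence $\cF$ is a postprocessing of the channel
$$\cF'(\xi)=\Bigl(\bigoplus_d\cF_d(\xi)\Bigr)\oplus P_1\xi P_1,$$
whose output is a memory. If $\bar\sigma$ is optimal for $\cF$, then
$I(\bar\sigma,\cF')=\Cea(\cF)$, and $\cF'(\bar\sigma)$ has classical entropy
$H_\cF$ and quantum entropy $S_\cF$.

Now feed $n$ purified copies of the chosen input of $\cE$ to the encoding,
which uses $n'=rn+o(n)$ copies of $\cF$. Let $\bar\sigma_n$ be the average of
the $n'$ inputs to $\cF$. By \eqref{e:subadd},
$$n\,\Cea(\cE)-o(n)\le n'I(\bar\sigma_n,\cF),$$
so every limit point of $\bar\sigma_n$ is optimal. Let $M$ be the output of the
$n'$ copies of $\cF'$. By \eqref{e:subadd} again,
$I(R^n;M)\le n\,\Cea(\cE)+o(n)$, so \thm{th:core} applies. On the other hand,
entropy and conditional entropy are subadditive and concave, so
$$s\le n'S_\cF+o(n),\qquad h+s\le n'(H_\cF+S_\cF)+o(n).$$
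This proves the inequalities. For bulk-equivalent channels, \eqref{e:subadd}
forces both rates to be lossless, and the inequalities hold in both directions.
\end{proof}

\section{Rigidity}
\label{s:rigidity}

\subsection{Typical inputs}

Call a state $\rho$ on $RB$ \emph{clean} if equality holds in \eqref{e:clean}.
Then $I(R;D)=S(D)$, so the marginals of the states $\rho_d$ on $R$ have
orthogonal supports. Also $I(R;B_d)=2S(B_d)$ in each $\rho_d$, which says that
$B_d$ is uncorrelated with a system that purifies $\rho_d$. By uniqueness of
purifications, the $d$th support factors as $R_d\otimes L_d$, and
\begin{equation}\label{e:form}
\rho=\bigoplus_dq_d\,\phi_d\otimes\chi_d\otimes\tau_d.
\end{equation}
Here $\phi_d$ is a pure state of full Schmidt rank on $R_dB_d$, and $\chi_d$ is
a state on $L_d$.

This already yields the regularized form of the theorem of Zou et al.\
\cite{Zou}. Recall that the entanglement of purification $E_P(\rho)$ is the
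least value of $S(BG)$ over extensions of $\rho$ to $RBG$ \cite{THLD}.

\begin{corollary}
The limit of $E_P(\rho^{\otimes n})/n$ equals $\frac12I(R;B)$ if and only if
$\rho$ is, up to local isometries, the tensor product of a bipartite pure state
with two local states.
\end{corollary}

\begin{proof}
Given equality, apply \thm{th:core} to the purely quantum memory $M=B^nG$, for
which $I(R^n;M)\le2S(M)$. It gives $2(H_\rho+S_\rho)\le I(R;B)$. By
\eqref{e:clean}, $\rho$ is clean and $H_\rho=0$, so \eqref{e:form} has one
term. For the converse, let $G$ purify the local state on $B$.
\end{proof}

\begin{lemma}\label{l:typical}
Suppose that condition 2 of \thm{th:main} holds for $p$, or that condition 3
holds and $p=2$. Then there is a pure state $\psi$ on $RA$ whose output
$\rho=(\id\otimes\cE)(\psi)$ is clean and satisfies
$$\cost_p(\cE)=S_\rho+H_\rho/p.$$
\end{lemma}

\begin{proof}
Let $c=\cost_p(\cE)$, and fix simulations through memories $\cB_n$ with
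$\log\|\lambda(\cB_n)\|_p\le nc+o(n)$. Let $R$ be a copy of $A$. We claim that,
along a subsequence, there are pure inputs on $(RA)^n$ whose one-letter
marginals converge uniformly to a pure state $\psi$, and on which the
simulation satisfies
\begin{equation}\label{e:tight}
h+2s=I(R^n;B^n)+o(n),\quad s+h/p=nc+o(n).
\end{equation}
Here $h$ and $s$ are the entropies of the state of $\cB_n$.

The claim implies the lemma. Indeed, the simulated outputs imitate $\rho$, so
$h+2s=nI(R;B)_\rho+o(n)$ by \eqref{e:extensive}. By \eqref{e:dense},
\thm{th:core} applies. Add its two inequalities and compare the sum with
\eqref{e:clean}. It follows that $\rho$ is clean and that both inequalities are
equalities up to $o(n)$. The second part of \eqref{e:tight} then gives
$c=S_\rho+H_\rho/p$.

Under condition 3, the claim holds for tensor powers of a purified optimal
input, by \eqref{e:norm} and \eqref{e:dense}. Under condition 2 we extract the
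inputs from a code, in two steps.

\emph{Step 1.} Let $k=\lceil\sqrt n\rceil$ and $m=n+k$. Apply \lem{l:code} at
length $m$ to memories that attain $\capa_p(\cE)=c$, and to states that attain
\eqref{e:norm}. Thus $S_m+H_m/p\ge nc-o(n)$. Send the first $n$ inputs through
the simulation. Omitting $k$ outputs and simulating the others changes the
bounds of \lem{l:code} by $o(n)$. So \eqref{e:quantum} and \eqref{e:total} give
$$s\ge S_m-o(n),\qquad h+s\ge H_m+S_m-o(n).$$
But $s+h/p\le nc+o(n)$, and both coefficients in \eqref{e:convex} are positive.
So all of these are equalities up to $o(n)$. In particular,
$\log\|\lambda(\cB_n)\|_p=nc+o(n)$ and
$$h+2s\le I(XT;B^n)+o(n).$$

The marginal on $A^m$ is permutation-invariant. Its square root, read as a
vector, is a purification $\Psi$ in the symmetric subspace of $(RA)^m$. The
system $XT$ can be produced by a channel acting on the complement of $A^n$ in
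$\Psi$. This complement consists of $R^n$ and $O(k)$ further qubits. Hence
$I(XT;B^n)\le I(R^n;B^n)+O(k)$, and \eqref{e:tight} holds for the marginal of
$\Psi$ on $(RA)^n$.

\emph{Step 2.} We use the measurement from the proof of the quantum de Finetti
theorem in \cite{CKMR}. Let $N_k$ be the dimension of the symmetric subspace of
$(RA)^k$. Measure the last $k$ pairs of $\Psi$ with the POVM
$N_k\,\psi^{\otimes k}d\psi$, where $d\psi$ is the uniform measure on pure
states. Each outcome $\psi$ leaves a pure symmetric state on $(RA)^n$. The
overlap of its one-letter marginal with $\psi$ has mean
$$N_k\int\Tr\bigl[(I\otimes\psi^{\otimes(k+1)})\Psi\bigr]\,d\psi
=\frac{N_k}{N_{k+1}}\to1.$$
By the Holevo bound, conditioning on the outcome lowers the entropy of each of
$K$, $M$, $R^n$, $B^n$, and $R^nB^n$ by an amount whose mean lies between $0$
and $O(k)$. Therefore the conditional values of
$$h+2s-I(R^n;B^n)\quad\text{and}\quad\log\|\lambda(\cB_n)\|_p-s-h/p$$
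both have mean $o(n)$. They are non-negative for every outcome, by
\lem{l:memory}. So we can choose an outcome $\psi_n$ for which both are $o(n)$
and the overlap is $1-o(1)$. A convergent subsequence of the $\psi_n$
establishes the claim.
\end{proof}

\begin{lemma}\label{l:inverse}
If the output $\rho$ of a pure state $\psi$ is clean, then there is a channel
$\cR:B\to A$ such that $\id\otimes\cE\cR$ fixes $\rho$.
\end{lemma}

\begin{proof}
In \eqref{e:form}, let $\gamma_d$ be the marginal of $\phi_d$ on $B_d$. For an
operator $\xi$ on $B_d$, put
$$O_\xi=(\gamma_d^{-1/2}\xi\gamma_d^{-1/2})^T\otimes I_{L_d}.$$
The transpose is taken in Schmidt bases of $\phi_d$, and $O_\xi$ is extended by
zero to all of $R$. The map
$$\cR_d(\xi)=q_d^{-1}\Tr_R[(O_\xi\otimes I)\psi]$$
is completely positive. By \eqref{e:form} it satisfies
$\cE\cR_d(\xi)=\xi\otimes\tau_d$, so it also preserves the trace. Let $\cR$
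measure $d$, discard $J_d$, and apply $\cR_d$. On the kernel of $\rho_B$ it may
prepare any fixed state.
\end{proof}

\subsection{Rare inputs}

So far we know nothing about inputs outside of the support of $\psi$. The next
lemma deals with them.

\begin{lemma}\label{l:rare}
Let $1<p<\infty$. Suppose that the output $\rho$ of a pure state $\psi$ is
clean and that $\cost_p(\cE)=S_\rho+H_\rho/p$. If $\cP$ is a channel on $B$
such that $\id\otimes\cP$ fixes $\rho$, then $\cP\cE=\cE$.
\end{lemma}

\begin{proof}
Write $H=H_\rho$ and $S=S_\rho$. Fix a pure state $a$ on $A$, and simulations
that attain $\cost_p(\cE)$. Let $0<\eps<1$. The constants in $O(\cdot)$ below
depend only on $\cE$ and $p$, while terms $o(n)$ may depend on $\eps$.

Let $Z_1,\ldots,Z_n$ be independent bits, each equal to $1$ with probability
$\eps$. Prepare $R_iA_i$ in the state $\psi$ if $Z_i=0$. If $Z_i=1$, prepare
$A_i$ in the state $a$ and $R_i$ in a fixed pure state. Encode $A^n$ in the
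memory $M$ of the simulation. Let $\Omega$ be a purification of the result on
$WM$, where $W$ contains $Z^n$ and $R^n$. Let $\omega$ be the state on $WB^n$
after decoding. We take the decoder to begin by dephasing $K$, so that
\eqref{e:dense} gives $I(W;B^n)\le h+2s$.

\emph{The memory has little room to spare.} At each position with $Z_i=0$,
measure the label $d$ on $R_i$ and keep the factor $R_d$ from \eqref{e:form}.
Let $X$ be the list of labels and let $T$ be the product of these factors. By
\eqref{e:form} and continuity,
\begin{align*}
I(X;B^n|Z^n)&=(1-\eps)nH+o(n),\\
-S(T|B^nXZ^n)&=(1-\eps)nS+o(n).
\end{align*}
Define
$$u=s-(1-\eps)nS,\qquad v=h+s-(1-\eps)n(H+S).$$
Inequality \eqref{e:quantum} gives $u\ge-o(n)$. Inequality \eqref{e:total},
applied for each value of $Z^n$, bounds $S(M|Z^n)$ from below and gives
$v\ge I(Z^n;M)-o(n)$. On the other hand, the hypothesis on the cost,
\eqref{e:norm}, and \eqref{e:convex} give
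$$(1-1/p)\,u+v/p\le\eps n(S+H/p)+o(n).$$
Since $1<p<\infty$, both $u$ and $v$ are at most $O(\eps n)$ for large $n$.

The bits $Z_i$ are independent, so
$$\sum_iI(Z_i;M)\le I(Z^n;M)=O(\eps n).$$
Write $W=Z_iR_iW_i$. The output is within $o(1)$ of a product state on
$(ZRB)^n$ in which $I(Z_iR_i;B_i)\ge(1-\eps)(H+2S)$. Therefore
\begin{align*}
\sum_iI(W_i;B_i|Z_iR_i)&\le\sum_iS(B_i|Z_iR_i)-S(B^n|W)\\
&=I(W;B^n)-\sum_iI(Z_iR_i;B_i)+o(n)\\
&\le u+v+o(n)=O(\eps n).
\end{align*}
So for each large $n$ there is a position $i$ with
\begin{equation}\label{e:position}
I(Z_i;M)+I(W_i;B_i|Z_iR_i)\le c_0\eps,
\end{equation}
where $c_0$ depends on neither $\eps$ nor $n$.

\emph{The rare output is obtained by steering.} The marginal of $\omega$ on
$Z_iR_iB_i$ is within $O(\eps)$ of $|0\rangle\langle0|\otimes\rho$. By
\eqref{e:position} and recovery, $\omega_{WB_i}$ is within $O(\sqrt\eps)$ of
the image of this state under a channel that acts only on $Z_iR_i$. That image
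is fixed by $\cP$ acting on $B_i$. Hence
\begin{equation}\label{e:fixed}
\bigl\|(\id\otimes(\cP-\id))(\omega_{WB_i})\bigr\|_1=O(\sqrt\eps).
\end{equation}

Let $\alpha$ be the state of $M$ given that $Z_i=1$. Its relative entropy with
respect to $\Omega_M$ is at most $I(Z_i;M)/\eps\le c_0$. Given $\eta>0$, the
substate theorem provides a state $\tilde\alpha$ with
$$\|\tilde\alpha-\alpha\|_1\le\eta,\qquad\tilde\alpha\le\Lambda\,\Omega_M.$$
The point is that $\Lambda=\Lambda(c_0,\eta)$ does not depend on $\eps$. Since
$\Omega$ is pure, there is an operator $0\le O\le\Lambda I$ on $W$ such that
$$\tilde\alpha=\Tr_W[(O\otimes I)\Omega],$$
namely the transpose of $\Omega_M^{-1/2}\tilde\alpha\,\Omega_M^{-1/2}$ in
Schmidt bases.

Let $\cY_i:M\to B_i$ be the decoder followed by a partial trace. Then
$\cY_i(\tilde\alpha)=\Tr_W[(O\otimes I)\omega_{WB_i}]$. By \eqref{e:fixed},
$\cP$ moves this state by at most $\Lambda\cdot O(\sqrt\eps)$. The simulation
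is accurate on every input, so $\cY_i(\alpha)$ is within $o(1)$ of $\cE(a)$.
Letting $n\to\infty$, we obtain
$$\|\cP\cE(a)-\cE(a)\|_1\le2\eta+\Lambda(c_0,\eta)\cdot O(\sqrt\eps).$$
Now let $\eps\to0$, and then $\eta\to0$. Thus $\cP\cE(a)=\cE(a)$ for every pure
state $a$, and these span all operators on $A$.
\end{proof}

\begin{proof}[Proof of \thm{th:main}]
Assume condition 2 or condition 3. \lem{l:typical} provides $\psi$ and
\lem{l:inverse} provides $\cR$. Then \lem{l:rare}, with $\cP=\cE\cR$, gives
condition 4.

Assume condition 4. The channel $\cP=\cE\cR$ is idempotent. By the
Choi--Effros theorem \cite{CE} (see \cite[\S2]{Kuperberg}), it factors through
a memory $\cA$ as $\cP=\cY\cX$, where $\cX\cY=\id_\cA$. Then
$$\cE=\cY\,\id_\cA\,\cX\cE,\qquad\id_\cA=\cX\cE\cR\cY,$$
which is condition 5.

Condition 5 implies condition 1 with rate $1$. If $\cE$ is bulk-equivalent to
$\cA$ with rate $r$, then
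$$\cost_p(\cE)\le r\log\|\lambda(\cA)\|_p\le\capa_p(\cE)$$
for every $p$, because the norms are multiplicative. Together with
\eqref{e:basic}, this gives conditions 2 and 3.

Finally, $\capa_p$ and $\cost_p$ are non-increasing in $p$. So if
$\capa_\infty=\cost_1$, then they are all equal. Then $\cE$ is equivalent to a
memory whose shape has the same $1$-norm and $\infty$-norm, and such a memory
has only one block. The converse is clear.
\end{proof}

\section{Assistance}
\label{s:assistance}

\subsection{Entanglement}

To decide when entanglement is of no use for coding, we apply \lem{l:robust} to
the environment of the channel in place of its output.

\begin{proof}[Proof of \thm{th:useless}]
A state supported on an error-free code has coherent information equal to its
entropy. The Devetak--Shor theorem \cite{DS} says that the Holevo information
and the average coherent information of an input ensemble form an achievable
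pair. So the condition is sufficient.

Conversely, suppose that $(H,S)$ is achievable. Take the states of
\lem{l:code}, with $H_n=nH+o(n)$ and $S_n=nS+o(n)$, and apply $V^{\otimes n}$.
Given $X$, the state on $TB^nE^n$ is pure. Since
$nS-o(n)\le-S(T|B^nX)\le S(T|X)\le nS+o(n)$, purity gives
\begin{align}
S(B^nE^n|X)&=nS+o(n),\label{e:a}\\
S(B^n|X)-S(E^n|X)&=nS+o(n).\label{e:b}
\end{align}
It also gives
$$S(B^n)+S(B^n|E^nX)=I(XT;B^n)\ge n\,\Cea-o(n).$$

The one-letter input marginals are all equal. Pass to a subsequence along which
they converge to a state $\sigma$, and let $\rho=V\sigma V^*$. Entropies of
single letters without an index refer to $\rho$. Subadditivity gives
$S(B^n)\le nS(B)+o(n)$ and
$$S(B^n|E^nX)\le nS(B|E)-\sum_iI(B_i;XE^{\ne i}|E_i)+o(n).$$
But $S(B)+S(B|E)\le\Cea$. So $\sigma$ is optimal, the sum is $o(n)$, and
\begin{equation}\label{e:c}
S(B^n|E^nX)=nS(B|E)+o(n).
\end{equation}

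Apply \thm{th:ki} to $E$, with $B$ as the reference. Thus
$\rho=\bigoplus_dq_d\rho_d\otimes\tau_d$, with $\rho_d$ on $BE_d$.
\lem{l:robust} gives $S(\hE^n|\vE^nX)\ge nS_\rho-o(n)$, and subadditivity gives
the reverse inequality. Setting $t=S(\vE^n|X)\ge0$, we get
\begin{equation}\label{e:d}
S(E^n|X)=nS_\rho+t+o(n).
\end{equation}
Since $\vE^n$ is block diagonal in the labels $D^n$, we also have
\begin{align}
S(B^n|X)&\le S(B^n|D^n)+S(D^n|X)\nonumber\\
&\le nS(B|D)+t+o(n).\label{e:e}
\end{align}
Subtracting \eqref{e:b} from \eqref{e:a} yields
$$S(B^n|E^nX)+2S(E^n|X)-S(B^n|X)=o(n).$$
By \eqref{e:c}, \eqref{e:d}, and \eqref{e:e}, this implies $n\Delta+t\le o(n)$,
where
\begin{align*}
\Delta&=S(B|E)+2S_\rho-S(B|D)\\
&=\sum_dq_d\bigl[S(BE_d)+S(E_d)-S(B)\bigr]_{\rho_d}.
\end{align*}
Each bracket is the mutual information between $E_d$ and a system that purifies
$\rho_d$. So every bracket vanishes, and $t=o(n)$.

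Choose a pure state $j_d$ in the support of $\tau_d$. The state
$\rho_d\otimes j_d$ is supported in the range of $V$, so it equals
$V\sigma_dV^*$ for an input $\sigma_d$. On this input the environment is
uncorrelated with a purifying system. Hence the support of $\sigma_d$ is an
error-free code \cite{SN}. Equations \eqref{e:a}, \eqref{e:c}, and \eqref{e:d}
give
$$S=S(B|E)+S_\rho=\sum_dq_dS(\sigma_d).$$
Since $\Delta=0$, the Holevo information of the outputs is
$$S(B)-S(B|D)=S(B)+S(B|E)-2S=\Cea-2S=H.$$

The statement about classical capacity is the case $S=0$. If $H=0$, then some
$\sigma_d$ has entropy at least $\frac12\Cea$, so its code has dimension at
least $2^{\Cea/2}$. By \eqref{e:basic}, no error-free code is larger.
\end{proof}

\subsection{Shared randomness}

With free shared randomness, every classical channel can be simulated at its
capacity \cite{BSST}, so \thm{th:main} no longer holds. However, on an optimal
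input, shared randomness can only account for noise in the classical label.

\begin{theorem}\label{th:random}
Suppose that $\cE^{\otimes n}$ is within $o(1)$ of a convex combination of
channels that factor through a memory $\cB_n$, where
$$2\log\|\lambda(\cB_n)\|_2\le n\,\Cea(\cE)+o(n).$$
Let $\rho$ be the output of a purified optimal input $\sigma$. Then every block
in \thm{th:ki} has the form $\rho_d=\phi_d\otimes\chi_d$, where $\phi_d$ is a
pure state of $B_d$ and a tensor factor of a subspace of $R$. In particular, if
the Choi matrix of $\cE$ is invertible, then all inputs in the support of
$\sigma$ have commuting outputs.
\end{theorem}

\begin{proof}
Feed $n$ purified copies of $\sigma$ to the simulation. Let $\theta$ be the
shared random variable, which we may take to be finite, and let $K_0$ be the
label of $\cB_n$. Regard $K=(\theta,K_0)$ as the label of a larger memory $M$.
Since $\theta$ is independent of $R^n$, \lem{l:memory} gives
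$$I(R^n;M)\le I(R^n;K)+2s\le S(K_0|\theta)+2s\le n\,\Cea+o(n).$$
So \eqref{e:split} holds, and it says that
$$s\ge S(\vB^nG|K)+nS_\rho-o(n).$$
Since $\vB^nG$ contains both $D^n$ and $K$,
$$nI(R;D)-o(n)\le I(R^n;K)+2S(\vB^nG|K).$$
These three inequalities imply that $I(R;D)+2S_\rho\le\Cea=I(R;B)$. By
\eqref{e:clean}, $I(R;B_d)=2S(B_d)$ in every block, which gives the stated
form as in \eqref{e:form}.

If the Choi matrix is invertible, then each $\rho_d$ has full rank on the
product of its local supports. This forces $\dim B_d=1$. The outputs in
question are then mixtures of the orthogonal states $\tau_d$.
\end{proof}

\section{Discussion}

Hybrid memories were introduced in \cite{Kuperberg} on algebraic grounds, and
as the information that survives repeated noise. \thm{th:main} singles them out
among all finite-dimensional channels by a property of rates: up to
equivalence, they are the only channels that cost no more to simulate than they
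deliver. Every other channel loses a positive fraction of its value in an
unassisted round trip through memory, at every price $1<p<\infty$. Our proof
uses compactness and gives no explicit lower bound on that fraction.

We have not classified the channels with $\capa_p=\cost_p$ at the two
endpoints. At $p=\infty$ classical communication is free, and the question is
closely related to the reversibility of entanglement under one-way classical
communication. At either endpoint one coefficient in \eqref{e:convex} vanishes,
and both halves of our argument lose control of one entropy.

It is natural to ask whether any two channels that are bulk-equivalent at rate
$1$ are equivalent in a single use. \thm{th:main} answers yes when one of them
is a memory, since the $p$-norms determine the shape. In general, \thm{th:pair}
provides two invariants besides the capacity, and we do not know the answer.

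\end{document}
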